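# Computing Good Local Optima for Clustering Without Extra Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is *locally good* if each point is closer to its own center than to every point of the other clusters. Bakshi and Awasthi proposed algorithms for finding such clusterings, assuming that half the points of each cluster behave like centers. We give algorithms that work in every finite metric. When only a minimum cluster size is prescribed, we find in polynomial time a locally good clustering that cannot be refined. When a locally good $k$-clustering exists, we find one with between $k$ and $(1+\varepsilon)k$ clusters in time $n^{O(1/\varepsilon^2)}$. The slack is necessary: obtaining exactly $k$ clusters is NP-hard even under the assumption of Bakshi and Awasthi, and the exponent must depend on $\varepsilon$ unless FPT = W[1]. In fixed dimension we obtain exactly $k$ clusters in polynomial time.

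## 1 Introduction

The standard clustering objectives are hard to optimize, but a user rarely needs the global optimum. It is often enough that every point clearly belongs where it was placed. Bakshi and Awasthi [1] formalized this by asking that each point be closer to its center than to any point outside its cluster. The condition is easy to verify and refers to no objective function. However, an instance can have exponentially many such clusterings, and their clusters can cross.

To control these solutions, [1] assumes that the inner half of each cluster consists of "good" points that act like centers. It asks whether fewer good points would do. We consider the strongest form of that question:

*Can good local optima be found efficiently with no assumption beyond their existence?*

**The case of unknown $k$.** Here the input prescribes a minimum cluster size $r$, and the answer is yes. We remove both the good-point assumption and the minimality assumption from Theorem 2.1 of [1]. Minimality becomes a guarantee on the output.

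**The case of known $k$.** Theorem 2.2 of [1] asserts that a locally good $k$-clustering can be found in polynomial time whenever one exists. We show that this cannot hold as stated unless P = NP, even with good points. We replace it by an approximation scheme that needs no good points. Every cluster it returns satisfies the condition exactly, and only the number of clusters is approximate.

### 1.1 Related Work

Most earlier algorithms assume that the *global optimum* is well separated. Awasthi, Blum and Sheffet [2] and Balcan and Liang [3] solve $3$- and $(1+\sqrt2)$-perturbation resilient instances, respectively. Balcan, Haghtalab and White [4] study our condition for the optimal clustering, under the name weak center proximity, together with a cluster verifiability assumption. Bakshi and Chepurko [5] also use the condition for 2-resilient instances.

The closest result is due to Makarychev and Makarychev [6], published with Angelidakis in [7]. They observe that clusters satisfying the condition are subtrees of a minimum spanning tree, and they find the cheapest partition into $k$ subtrees by dynamic programming. This recovers a locally good clustering that is also the unique optimum of a standard objective. Otherwise their output need not be locally good. We use their subtree lemma, and our task is to enforce the condition during the search. Deshpande, Louis and Singh [8] also impose separation as a constraint, for balanced Euclidean $k$-means under center proximity, in time exponential in $k$.

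Our main subroutine looks for a closed set of a digraph with nearly a prescribed weight. For nonnegative vertex weights, Gourvès, Monnot and Tlilane [9] give an approximation scheme by partial enumeration and greedy completion. We also use partial enumeration, but our weights have both signs, and their cancellations require a different argument. Our hardness proofs adapt the classical encoding of Clique as a precedence-constrained knapsack problem [10].

## 2 Notation and Preliminaries

An instance is a metric space $(S,d)$ with $n$ points. As in [1], centers are data points.

**Definition 2.1.** A set $C\subseteq S$ is *stable with center $c$* if $c\in C$ and
$$d(p,c)<d(p,q)\qquad\text{for all }p\in C,\ q\in S\setminus C.$$
A *stable partition* of $W\subseteq S$ is a partition of $W$ into stable sets, where stability always refers to the whole of $S$. It is an *$r$-partition* if every part has at least $r$ points. A *locally good clustering* is a stable partition of $S$.

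**Definition 2.2.** An $r$-partition is *minimal* if no part has an $r$-partition into two or more sets. It is *atomic* if no part has a proper stable subset with at least $r$ points.

The one-cluster solution is always locally good, so an algorithm for unknown $k$ must promise more. Theorem 2.1 of [1] assumes a minimal solution. Its analysis assumes an atomic one and aims to recover it. (We read the size threshold of [1] as "at least $r$" throughout.) Both theorems of [1] also assume the following property, which our algorithms never use.

**Property 2.1 (good points [1]).** Call the half of each cluster nearest to its center *good*. Each point is closer to all good points of its own cluster than to any good point of another cluster.

Our two main results are the following. All our algorithms are deterministic.

**Theorem 2.1.** For every instance and every $1\le r\le n$, a minimal $r$-partition of $S$ can be computed in $O(n^5)$ time. If $S$ has an atomic $r$-partition, then that partition is unique and is the one returned. Under this promise, $O(n^3)$ time suffices.

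**Theorem 2.2.** For every instance and every $\varepsilon\in(0,1]$, one can compute in time $n^{O(1/\varepsilon^2)}$ a list of at most $n$ locally good clusterings with the following property. For every $k$ such that a locally good $k$-clustering exists, the list contains clusterings with $k^-$ and $k^+$ clusters, where
$$k^-\le k\le k^+\qquad\text{and}\qquad k^+-k^-\le\varepsilon k.$$

If exactly $k$ clusters are required and $k^+>k$, merge the $k^+-k+1\le2\varepsilon k$ smallest of the $k^+$ clusters. This leaves $k-1$ stable clusters and one further cluster of at most $2\varepsilon n$ points.

In two settings we can find the *best* local optimum. Given rational functions $f$ and $g$ as tables, let a stable set $C$ with center $c$ cost $f(c)+\sum_{p\in C}g(p,c)$. A clustering costs the sum over its clusters. This covers $k$-median, discrete $k$-means and facility location.

**Theorem 2.3.**

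(a) In every instance, a cheapest locally good clustering, with the number of clusters unrestricted, can be found with $O(n^2)$ minimum cut computations.

(b) Suppose $S\subset\mathbb R^\Delta$ and $d$ is induced by a norm. In time $n^{O(3^\Delta)}$ one can find a cheapest $r$-partition of $S$ with exactly $k$ parts, or report that none exists.

The last theorem shows that Theorem 2.2 cannot be made exact, and that Theorem 2.1 cannot be strengthened to maximize the number of clusters, unless P = NP.

**Theorem 2.4.**

(a) Deciding whether a locally good $k$-clustering exists is NP-complete. Finding one is NP-hard even under the promise that one satisfying Property 2.1 exists. Unless FPT = W[1], the running time in Theorem 2.2 cannot be replaced by $\phi(1/\varepsilon)\,n^{O(1)}$ for any computable $\phi$.

(b) Given $r$, finding an $r$-partition of $S$ with the most parts is NP-hard.

We now describe the tools shared by the algorithms.

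**Ring families.** A *ring family* on a finite set $U$ consists of all $C\subseteq U$ that obey a given list of constraints of three types: $x$ is required; $y$ is forbidden; or $x\Rightarrow y$, meaning that $x\in C$ implies $y\in C$. Such a family is closed under union and intersection.

To find its largest member, delete every element from which a forbidden element is reachable by zero or more implications. The family is empty exactly when a required element is deleted. This takes $O(|U|^2)$ time. By Picard's theorem [11], a linear function $a(C)=\sum_{x\in C}a_x$ with coefficients of arbitrary sign can be minimized or maximized over a ring family by one minimum cut computation.

**The tree.** Fix a rooted minimum spanning tree $T$ of $(S,d)$. Let $\pi(w)$ be the parent of $w$, and let $T_v$ be the vertex set of the subtree rooted at $v$.

**Lemma 2.1 ([6, Lemma 4.1]).** Every stable set is connected in $T$.

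*Proof.* Let $C$ be stable with center $c$. Let $p\in C\setminus\{c\}$, and let $p'$ follow $p$ on the tree path to $c$. Then $d(p,p')\le d(p,c)$, since otherwise replacing the edge $pp'$ by $pc$ gives a lighter tree. So $p'\in C$, and by induction the whole path lies in $C$. □

Thus a stable set $C$ has a unique vertex nearest the root, its *top*. Put $\partial C=\{w\notin C:\pi(w)\in C\}$. For $c\in T_v$, let $\mathcal L(v,c)$ be the family of sets with top $v$ that are stable with center $c$.

**Lemma 2.2.**

1. $\mathcal L(v,c)$ is a ring family.
2. For any numbers $z_w$, the function $C\mapsto\sum_{w\in\partial C}z_w$ is linear on $\mathcal L(v,c)$.
3. Suppose $v\in W\subseteq S$, and $W$ is closed under taking parents. The stable partitions of $W\cap T_v$ are exactly those formed by a set $C\subseteq W$ in some $\mathcal L(v,c)$, together with a stable partition of $W\cap T_w$ for each $w\in W\cap\partial C$.

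*Proof.* For (1), require $v$ and $c$, forbid $S\setminus T_v$, and impose $p\Rightarrow q$ whenever $d(p,q)\le d(p,c)$.

For (2), connectivity shows that $w\in C\setminus\{v\}$ implies $\pi(w)\in C$. Hence
$$\sum_{w\in\partial C}z_w=\sum_{w\in T_v\setminus\{v\}}z_w\big(\mathbf 1[\pi(w)\in C]-\mathbf 1[w\in C]\big).$$

For (3), let $C$ be the part containing $v$. The listed sets $W\cap T_w$ are the components of $(W\cap T_v)\setminus C$, and each other part lies in one of them by Lemma 2.1. The converse holds because the stability of a set does not depend on how its complement is partitioned. □

## 3 Algorithm and Analysis for Theorem 2.1

The algorithm moves up the tree. It extracts a cluster as soon as doing so leaves a remainder that can still be partitioned. The empty set has the empty $r$-partition.

**Algorithm 1: ExtractClusters**

1. Set $W\leftarrow S$.
2. Process each vertex $v$, children before parents:
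   - Set $R\leftarrow W\cap T_v$.
   - If $|R|\ge r$, $R$ is stable, and $W\setminus R$ has an $r$-partition, then output $R$ and set $W\leftarrow W\setminus R$.

Both $W$ and $W\setminus R$ are always closed under taking parents, and $v\in W$ when its turn comes.

### 3.1 Analysis

We first show how to carry out the third test.

**Lemma 3.1.** If $W$ is closed under taking parents, one can decide in $O(n^4)$ time whether $W$ has an $r$-partition.

*Proof.* Assume $W\neq\emptyset$. Working upward, we mark $u\in W$ if $W\cap T_u$ has an $r$-partition. For each $c\in W\cap T_u$, restrict $\mathcal L(u,c)$ by forbidding $S\setminus W$ and imposing $\pi(w)\Rightarrow w$ for every unmarked $w\in (W\cap T_u)\setminus\{u\}$. These implications say that all of $W\cap\partial C$ is marked.

By Lemma 2.2(3), $u$ should be marked exactly when one of these families has a member with at least $r$ points. It suffices to examine the largest member. There are $O(n^2)$ pairs $(u,c)$, each taking $O(n^2)$ time. The answer is the mark of the root. □

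**Lemma 3.2.** Initially and after every step, $W$ has an $r$-partition, and no $r$-partition of $W$ has a part whose top has been processed.

*Proof.* Initially $\{S\}$ is an $r$-partition and no vertex has been processed. Consider the step at $v$.

Suppose $R$ is output. Then $W\setminus R$ has an $r$-partition by the third test. Adding $R$ to any such partition gives an $r$-partition of $W$, so none of its tops was processed before $v$. Also $v\notin W\setminus R$.

Suppose $R$ is not output. We need only exclude an $r$-partition of $W$ having a part $C$ with top $v$. Any other part meeting $T_v$ is connected and avoids $v$. Its top would therefore be a proper descendant of $v$, which the induction hypothesis rules out. Hence $C=R$, and all three tests would have succeeded, a contradiction. □

*Proof of Theorem 2.1.* At the end every vertex has been processed, so Lemma 3.2 forces $W=\emptyset$. The output is thus an $r$-partition of $S$.

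Suppose the set $R$ output at $v$ had an $r$-partition into two or more parts. One of these parts has its top strictly below $v$. Adding an $r$-partition of $W\setminus R$ contradicts Lemma 3.2 just before the step at $v$. So the output is minimal.

To test stability of $R$, compute each point's distance to $S\setminus R$ and try every center. This takes $O(n^2)$ time. With Lemma 3.1, the total is $O(n^5)$.

Now let $\mathcal P$ be an atomic $r$-partition of $S$. We show by induction that the sets output so far are exactly the parts of $\mathcal P$ with processed tops. At the step for $v$, let $C\in\mathcal P$ contain $v$. All other parts meeting $T_v$ have been removed, so $R=C\cap T_v$. If $v$ is the top of $C$, then $R=C$ passes all tests. Otherwise $R$ is a proper subset of $C$, and it fails one of the first two tests by atomicity.

So the output is $\mathcal P$, which also proves uniqueness. The same argument applies with the third test omitted, and the running time is then $O(n^3)$. □

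## 4 Algorithm and Analysis for Theorem 2.2

Let $m=\lceil1/\varepsilon\rceil$. For each vertex $v$ we compute a set $K(v)\subseteq\{1,\dots,n\}$. With each of its elements we store a stable partition of $T_v$ having that many parts. We approximate every feasible count from both sides, which keeps errors from accumulating along the tree.

**Definition 4.1.** A set $A$ of numbers *$\theta$-brackets* $x$ if there are $x^-,x^+\in A$ with $x^-\le x\le x^+$ and $x^+-x^-\le\theta$.

Sums of sets of numbers are Minkowski sums, and the empty sum is $\{0\}$.

The main subroutine receives a ring family $\mathcal L$ on a set $U$, linear functions $a,b$ with $a\ge0$ on $\mathcal L$, a tolerance $\theta>0$, and a target $\ell<m\theta$. Individual coefficients of $a$ may be negative and much larger than $\ell$ in absolute value. We add to $U$ one required and one forbidden dummy element, both with zero coefficients. Then every member of $\mathcal L$ is nonempty and has a nonempty complement. Define
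$$H(X,Y)=\min\{a(C):C\in\mathcal L,\ X\subseteq C,\ C\cap Y=\emptyset\},$$
with $\min\emptyset=\infty$. One minimum cut gives this value and a minimizer. The function $H$ is nonnegative and nondecreasing in both arguments.

For an element $x\in U$, write $X+x$ for $X\cup\{x\}$. To *walk* from one pair $(X,Y)$ to a larger pair is to insert the missing elements one at a time.

**Algorithm 2: Bracket$(\mathcal L,a,b,\ell,\theta)$**

1. Try all $X_0,Y_0\subseteq U$ of size at most $m^2$ with $h_0:=H(X_0,Y_0)\le\ell$.
   - Form $\mathcal L'$ from $\mathcal L$ by requiring $X_0$, forbidding $Y_0$, and imposing $x\Rightarrow y$ whenever $H(X_0+x,Y_0+y)>h_0+\theta/m$.
   - If $\mathcal L'\ne\emptyset$, find $D\in\mathcal L'$ maximizing $b$.

   Keep the first choice with $b(D)\ge\ell$. If there is none, return no sets.
2. If $a(D)\le\ell$, return $D$.
3. Set $Z\leftarrow U\setminus D$ and $X\leftarrow X_0$. While $H(X,Z)\le\ell$ and some $x\in D$ has $H(X+x,Z)>H(X,Z)+\theta$, insert $x$ into $X$.
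4. If $H(X,Z)\le\ell$, walk from $(X,Z)$ to $(D,Z)$. Otherwise walk from $(X_0,Y_0)$ to $(X,Y_0)$ and then to $(X,Z)$. Return a minimizer for every pair visited.

The main routine guesses the few subtrees below the top cluster that hold many clusters. It uses Bracket to handle the others.

**Algorithm 3: Main**

Process each vertex $v$, children before parents, starting with $K(v)=\emptyset$. For all integers $0\le\ell<j\le n$, all $c\in T_v$, and all $B\subseteq T_v\setminus\{v\}$ with $|B|\le2m$:

1. Set $\theta=j/m$. Call $w\in T_v\setminus(B\cup\{v\})$ *light* if $K(w)\cap[1,\theta]$ is nonempty. Let $\mathrm{lo}_w$ and $\mathrm{hi}_w$ be the least and greatest elements of this intersection.
2. Let $\mathcal L$ consist of those $C\in\mathcal L(v,c)$ for which $B\subseteq\partial C$ and every vertex of $\partial C\setminus B$ is light. Put
$$a(C)=\sum_{w\in\partial C\setminus B}\mathrm{lo}_w,\qquad b(C)=\sum_{w\in\partial C\setminus B}\mathrm{hi}_w.$$
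3. For each $C$ returned by Bracket$(\mathcal L,a,b,\ell,\theta)$, insert all of $\{1\}+\sum_{w\in\partial C}K(w)$ into $K(v)$. Store one partition for each new count.

Finally, output the partitions stored at the root.

### 4.1 Analysis

We begin with two elementary facts about brackets. The second is a one-dimensional form of the Shapley–Folkman argument.

**Lemma 4.1.**

1. If $z_0\le x\le z_s$ and $z_{i+1}\le z_i+\theta$ for all $i$, then $\{z_0,\dots,z_s\}$ $\theta$-brackets $x$.
2. If $A_i$ $\theta$-brackets $x_i$ for each $i$, then $\sum_iA_i$ $\theta$-brackets $\sum_ix_i$.

*Proof.* Part (1) is clear if $z_0=x$. Otherwise take the first term that is at least $x$, and its predecessor. For (2), start from $\sum_ix_i^-$, replace $x_i^-$ by $x_i^+$ one index at a time, and apply (1). □

The next lemma is an instance of the standard fact that partial minimization preserves submodularity [12].

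**Lemma 4.2.** If $X\subseteq X'$ and $Y\subseteq Y'$, then each of the following holds whenever its terms are finite:
$$H(X'+x,Y)-H(X',Y)\le H(X+x,Y)-H(X,Y),$$
$$H(X,Y'+y)-H(X,Y')\le H(X,Y+y)-H(X,Y).$$

*Proof.* Let $C_1,C_2$ be minimizers for $(X',Y)$ and $(X+x,Y)$. Their union is feasible for $(X'+x,Y)$ and their intersection for $(X,Y)$. The first inequality follows from $a(C_1\cup C_2)+a(C_1\cap C_2)=a(C_1)+a(C_2)$.

For the second, take minimizers for $(X,Y')$ and $(X,Y+y)$. Their intersection is feasible for $(X,Y'+y)$ and their union for $(X,Y)$. □

We come to the central lemma. The implications added in Step 1 preserve the unknown solution. They also ensure that every surviving set of weight above $\ell$ leads to a walk that crosses $\ell$ in small steps.

**Lemma 4.3.** Bracket runs in time $|U|^{O(m^2)}$ and returns only members of $\mathcal L$. If some $C^*\in\mathcal L$ has $a(C^*)\le\ell\le b(C^*)$, then one of the following holds:

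(i) it returns a set $D$ with $a(D)\le\ell\le b(D)$;

(ii) the $a$-values of the returned sets $\theta$-bracket $\ell$.

*Proof.* The first sentence is immediate from the description. Put $\eta=\theta/m$.

*Step 1 succeeds.* Start with $X_0=Y_0=\emptyset$. As long as some $x\in C^*$ and $y\notin C^*$ satisfy
$$H(X_0+x,Y_0+y)>H(X_0,Y_0)+\eta,$$
insert $x$ into $X_0$ and $y$ into $Y_0$. Throughout, $0\le H(X_0,Y_0)\le a(C^*)\le\ell<m^2\eta$. So the process stops within $m^2$ rounds. For the final pair, $C^*$ violates none of the added implications. Thus $C^*\in\mathcal L'$, and the maximum of $b$ on $\mathcal L'$ is at least $\ell$.

Now let $X_0,Y_0,D$ be the choice actually kept, which may be a different one. If $a(D)\le\ell$, then (i) holds. So assume that $H(D,Z)=a(D)>\ell$. The set $D$ is feasible for every pair considered below, so all values are finite. Since $D$ obeys the added implications,
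$$H(X_0+x,Y_0+y)\le h_0+\eta\qquad\text{for all }x\in D,\ y\in Z.\tag{1}$$
Both $D$ and $Z$ are nonempty, so monotonicity also gives
$$H(X_0+x,Y_0)\le h_0+\eta,\qquad H(X_0,Y_0+y)\le h_0+\eta\qquad(x\in D,\ y\in Z).\tag{2}$$

Each insertion in Step 3 raises $H(X,Z)$ by more than $\theta$, and occurs only while $H(X,Z)\le\ell<m\theta$. Hence the final set is $X=X_0\cup\{x_1,\dots,x_s\}$ with $s\le m$.

**Case 1: $H(X,Z)\le\ell$.** The loop stopped because $H(X+x,Z)-H(X,Z)\le\theta$ for all $x\in D$. By Lemma 4.2, each step of the walk from $(X,Z)$ to $(D,Z)$ raises $H$ by at most $\theta$. The walk starts at a value at most $\ell$ and ends above $\ell$. Lemma 4.1(1) gives (ii).

**Case 2: $H(X,Z)>\ell$.** The walk starts at $h_0\le\ell$ and ends above $\ell$. By (2) and Lemma 4.2, each step from $(X_0,Y_0)$ to $(X,Y_0)$ raises $H$ by at most $\eta\le\theta$. For the remaining steps, we claim that
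$$H(X,Y_0+y)\le h_0+m\eta\qquad\text{for all }y\in Z.\tag{3}$$
If $s=0$, this follows from (2). Otherwise (1) gives $H(X_0+x_1,Y_0+y)\le h_0+\eta$. By Lemma 4.2, inserting each further $x_i$ adds at most
$$H(X_0+x_i,Y_0+y)-H(X_0,Y_0+y)\le(h_0+\eta)-h_0=\eta.$$
This proves (3).

By Lemma 4.2 and (3), a step inserting $y\in Z$ raises $H$ by at most $H(X,Y_0+y)-H(X,Y_0)\le m\eta=\theta$. Again Lemma 4.1(1) gives (ii). □

The calls made by Algorithm 3 meet the input conditions of Bracket. The family $\mathcal L$ is a ring family: for $w\in B$, require $\pi(w)$ and forbid $w$; for every other $w\in T_v\setminus\{v\}$ that is not light, impose $\pi(w)\Rightarrow w$. The functions $a,b$ are linear by Lemma 2.2(2), $a$ is nonnegative on $\mathcal L$, and $\ell<j=m\theta$. By Lemma 2.2(3), every count inserted into $K(v)$ comes from a stable partition of $T_v$.

**Lemma 4.4.** If $T_v$ has a stable partition with $j$ parts, then $K(v)$ $(j/m)$-brackets $j$.

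*Proof.* We use induction up the tree. Put $\theta=j/m$. Let $C^*\in\mathcal L(v,c)$ be the part containing $v$. For $w\in\partial C^*$, let $j_w$ be the number of parts inside $T_w$. Set
$$B=\{w\in\partial C^*:j_w>\theta/2\},\qquad\ell=\sum_{w\in\partial C^*\setminus B}j_w.$$
Then $j=1+\ell+\sum_{w\in B}j_w$, so $|B|\le2m$ and $\ell<j$. Consider the iteration with these $\ell,j,c,B$.

For $w\in\partial C^*\setminus B$, the induction hypothesis gives $j_w^-,j_w^+\in K(w)$ with
$$j_w^-\le j_w\le j_w^+\le j_w+j_w/m\le\theta.$$
So $w$ is light and $\mathrm{lo}_w\le j_w\le\mathrm{hi}_w$. Therefore $C^*\in\mathcal L$ and $a(C^*)\le\ell\le b(C^*)$, and Lemma 4.3 applies.

Let $A$ be the union, over the returned sets $C$, of $\sum_{w\in\partial C\setminus B}K(w)$. We claim that $A$ $\theta$-brackets $\ell$. In case (ii), this holds because $A$ contains each $a(C)$. In case (i), move from $a(D)$ to $b(D)$ by replacing $\mathrm{lo}_w$ with $\mathrm{hi}_w$ one vertex at a time. All these sums lie in $A$, and each step is at most $\theta$. Lemma 4.1(1) proves the claim.

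For $w\in B$, the set $K(w)$ $\theta$-brackets $j_w$ by induction, since $j_w\le j$. Every returned $C$ has $B\subseteq\partial C$, so
$$K(v)\supseteq\{1\}+A+\sum_{w\in B}K(w).$$
By Lemma 4.1(2), this set $\theta$-brackets $j$. The argument includes the leaves, where all sums are empty. □

*Proof of Theorem 2.2.* Apply Lemma 4.4 at the root, noting that $k/m\le\varepsilon k$. There are $n^{O(m)}$ calls to Bracket, each taking time $n^{O(m^2)}$. Each Minkowski sum involves only integers up to $n$. It can therefore be computed in polynomial time, with witnesses, by adding one summand at a time. □

## 5 Algorithm and Analysis for Theorem 2.3

*Proof of (a).* Let $F(v)$ be the least cost of a stable partition of $T_v$. By Lemma 2.2(3),
$$F(v)=\min_{c\in T_v}\Big[f(c)+\min_{C\in\mathcal L(v,c)}\Big(\sum_{p\in C}g(p,c)+\sum_{w\in\partial C}F(w)\Big)\Big].$$
By Lemma 2.2(1) and (2), the inner minimum is one minimum cut computation. Evaluate the recurrence from the leaves upward. □

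For (b), we list all stable sets. The packing argument is the one commonly used to bound the degree of a geometric minimum spanning tree.

**Lemma 5.1.** In a $\Delta$-dimensional normed space, every stable set $C$ with center $c$ is the union of $\{c\}$ and at most $3^\Delta$ sets of the form $N_p=\{q\in S:d(p,q)\le d(p,c)\}$ with $p\in S$.

*Proof.* Scan $C\setminus\{c\}$ in order of nonincreasing distance from $c$. Select a point if it lies in no $N_p$ with $p$ already selected. Stability gives $N_p\subseteq C$, so $C$ is the union of $\{c\}$ and the selected sets.

Suppose $p=c+\rho u$ is selected before $p'=c+\rho'u'$, where $u,u'$ are unit vectors and $\rho\ge\rho'>0$. Then
$$\rho<\|p-p'\|\le(\rho-\rho')+\rho'\|u-u'\|,$$
so $\|u-u'\|>1$. The balls of radius $1/2$ around these unit vectors are disjoint and lie in a ball of radius $3/2$. Comparing volumes shows that there are at most $3^\Delta$ of them. □

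*Proof of (b).* By Lemma 5.1, we can list in time $n^{O(3^\Delta)}$ all pairs $(C,c)$ such that $C$ is stable with center $c$ and $|C|\ge r$. Let $F(v,j)$ be the least cost of an $r$-partition of $T_v$ with $j$ parts, or $\infty$ if there is none.

By Lemma 2.2(3), $F(v,j)$ is the minimum of the cost of $(C,c)$ plus $\sum_{w\in\partial C}F(w,j_w)$. The minimum ranges over listed pairs with top $v$ and over positive integers $j_w$ summing to $j-1$. For each pair, the best $j_w$ are found in polynomial time by the usual knapsack recurrence. The answer is $F(\mathrm{root},k)$. □

## 6 Limitations of Prior Work

We now prove Theorem 2.4. Part (a) shows that, unless P = NP, neither the linkage method of [1] nor any other polynomial-time algorithm achieves Theorem 2.2 of [1] as stated. If one additionally assumes that the promised clustering is the unique optimum of a standard objective, that theorem follows from [6].

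Both reductions start from a Clique instance $G=(V,E)$ with parameter $3\le t\le|V|$. Clique is NP-hard, and it is W[1]-hard with parameter $t$ [13]. Put $\tau=\binom t2$. Distances between distinct points will be $d=10+\lambda$ with $1\le\lambda\le8$, so the triangle inequality holds. A point $p\neq c$ of a stable set with center $c$ *pulls in* every $q$ with $\lambda(p,q)\le\lambda(p,c)$; that is, $q$ must lie in the set too.

### 6.1 Exactly $k$ clusters

Let $\alpha=t^2$, $\beta=t+1$ and $k=1+\alpha t+\beta\tau$. A *block* is a cyclically ordered set of points. Each vertex of $G$ gets a *group* of $\alpha$ ordinary blocks, and each edge gets a group of $\beta$ ordinary blocks. Each ordinary block has $3k+1$ points. One further block, the *hub*, has as many points as all the ordinary blocks together.

For each ordinary block $A$, choose a point $u_A\in A$ and a hub point $q_A$, with the $q_A$ distinct. The first applicable row below defines $\lambda$.

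| Pair of points | $\lambda$ |
|---|---|
| consecutive in one block | 1 |
| in one block | 2 |
| $u_A$ and $q_A$ | 3 |
| in one group | 4 |
| in the hub and an edge group | 5 |
| in the groups of an edge and one of its endpoints | 6 |
| in the hub and a vertex group | 7 |
| any other pair | 8 |

The next two proofs use only strict inequalities between these values. They remain valid if ties are broken by a small perturbation.

**Lemma 6.1.** If $G$ has a $t$-clique, the instance has a locally good $k$-clustering satisfying Property 2.1.

*Proof.* Make each block belonging to a vertex or edge of the clique its own cluster. Put all other points in a cluster $C_0$. This gives $k$ clusters.

A single block is stable with any of its points as center. The set $C_0$ is stable with any hub point $c$ as center, as we check for each type of point $p\in C_0\setminus\{c\}$.

- If $p$ is in the hub, then $\lambda(p,c)\le2$, while all outside points have $\lambda\ge3$ from $p$.
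- If $p$ is in an edge group, then $\lambda(p,c)\le5$, while all outside points have $\lambda\ge6$ from $p$.
- If $p$ is in a vertex group, then $\lambda(p,c)\le7$. All outside points have $\lambda=8$ from $p$, because this vertex lies on no edge of the clique.

The hub holds at least half of $C_0$, and its points are the nearest to $c$. So the good points of $C_0$ lie in the hub. Thus every good point is a valid center of its own cluster, which implies Property 2.1. □

**Lemma 6.2.** If the instance has a locally good $k$-clustering, then $G$ has a $t$-clique.

*Proof.* *No block is split.* Let a cluster $C$ with center $c$ meet a block $A$, possibly the hub. If $c\notin A$, any point of $A\cap C$ pulls in all of $A$. If $c\in A$, consider the path obtained from the cycle $A$ by deleting $c$ and its two neighbors. Any point of $C$ on this path pulls in both of its cycle neighbors. So if $C$ meets the path, then $A\subseteq C$. A split block therefore has at most three points in each cluster. This is impossible with $k$ clusters.

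*Every cluster other than the hub's cluster $C_0$ is a single block.* Otherwise such a cluster contains an ordinary block $A$ that does not contain its center $c$. Then $\lambda(u_A,c)\ge4$, so $u_A$ pulls in the hub point $q_A$, a contradiction.

*The center $c$ of $C_0$ is in the hub.* Suppose it is in an ordinary block $A_0$. For every other ordinary block $A$ we have $\lambda(q_A,c)\ge5$, so $q_A$ pulls in $u_A$. Then $C_0=S$, contradicting $k>1$.

Now let $A\subseteq C_0$ be an ordinary block and take $p\in A\setminus\{u_A\}$. Since $\lambda(p,c)\ge5$, the point $p$ pulls in its whole group. If this is a vertex group, then $\lambda(p,c)=7$, and $p$ also pulls in the groups of all incident edges.

Consequently $S\setminus C_0$ consists of the groups of some $x$ vertices and of some $y$ edges among those vertices. Counting clusters gives $\alpha x+\beta y=\alpha t+\beta\tau$. Since $\gcd(\alpha,\beta)=1$, we have $(x,y)=(t+\beta z,\tau-\alpha z)$ for an integer $z$. As $\beta>t$, $\alpha>\tau$ and $x,y\ge0$, this forces $z=0$. So $t$ vertices span $\binom t2$ edges. □

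*Proof of Theorem 2.4(a).* The construction takes polynomial time, and a clustering can be checked in polynomial time. The two lemmas give NP-completeness.

An algorithm for the promise problem would also decide Clique: run it for its stated time bound, and accept exactly when it outputs a locally good $k$-clustering.

Finally, with $\varepsilon=1/(k+1)$, the guarantee of Theorem 2.2 forces $k^-=k^+=k$ whenever a locally good $k$-clustering exists. Since $k$ depends only on $t$, a running time of $\phi(1/\varepsilon)n^{O(1)}$ would put Clique in FPT. □

### 6.2 The largest number of clusters

*Proof of Theorem 2.4(b).* Let $r=1+t+\tau$. Create a point $o$ and a *gadget* for each $z\in V\cup E$, as follows.

- An edge gadget consists of a point $h_z$, its *handle*, and a set $P_z$ of $r$ points.
- A vertex gadget consists of a handle $h_z$, a set $P_z$ of $r-1$ points, and a set $P'_z$ of $r$ points.

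| Pair of points | $\lambda$ |
|---|---|
| within one $P_z$ or one $P'_z$ | 1 |
| $o$ and a vertex handle | 2 |
| an edge handle and either $o$ or the handle of an endpoint | 3 |
| $h_z$ and a point of $P_z$ | 4 |
| a point of $P_z$ and a point of $P'_z$ | 5 |
| any other pair | 6 |

We claim that an $r$-partition with at least $k^*=1+|E|+2|V|-t$ parts exists exactly when $G$ has a $t$-clique.

Given a clique, form one cluster with center $o$ from $o$ and the handles of the clique's vertices and edges. For each edge $z$ of the clique, take $P_z$. For each vertex $z$ of the clique, take $P_z\cup P'_z$ with a center in $P_z$. For every other $z$, take $P_z\cup\{h_z\}$ with center $h_z$, and also $P'_z$ if $z$ is a vertex. By the table, these $k^*$ sets are stable, and each has at least $r$ points.

Conversely, consider an $r$-partition with at least $k^*\ge2$ parts. No point has $\lambda=6$ to its center, since it would pull in all of $S$. So a cluster meeting two gadgets either has center $o$, or contains a handle with $\lambda=3$ to its center, which pulls in $o$. Hence every cluster other than the cluster $C_0$ of $o$ lies inside one gadget.

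The center of $C_0$ is $o$ or a handle. If it were a handle, $o$ would pull in all vertex handles. One of these has $\lambda=6$ to the center, because $|V|\ge3$. So the center is $o$.

Thus $C_0$ consists of $o$, some $x$ vertex handles and some $y$ edge handles. Each of these edge handles pulls in the handles of both endpoints, so $y\le\binom x2$. The size bound gives $x+y\ge t+\tau$. Therefore $x\ge t$, and if $x=t$ then these vertices form a clique.

By counting points, an edge gadget contains at most one cluster. A vertex gadget contains at most two, and at most one if its handle is in $C_0$. So there are at most $1+|E|+2|V|-x$ clusters. This gives $x\le t$, and $G$ has a $t$-clique. □

## 7 Conclusion and Future Work

Good points are not needed to compute good local optima. In every metric, a minimal solution with a prescribed minimum cluster size can be found in polynomial time. Any feasible number of clusters can be matched within a factor $1+\varepsilon$, while matching it exactly is NP-hard.

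Several questions remain. We do not know whether the exponent $O(1/\varepsilon^2)$ can be lowered to $O(1/\varepsilon)$, or whether Theorem 2.1 admits a nearly quadratic algorithm. Our approximation scheme also controls neither cluster sizes nor cost. It would be useful to know how well these can be approximated together with the number of clusters in general metrics.
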